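# On the Coupon-Collector Cost of Randomly Refreshed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized stochastic aggregated gradient method, each of $N$ component gradients is refreshed independently with probability $\eta$ per iteration. We determine how fast any randomized method can be under this rule when the dimension is unrestricted. The average is $L$-smooth with condition number $\kappa\ge4$, and the components are $M$-smooth but possibly nonconvex. Let $\Lambda=M^2/(NL^2)\ge1$ and $\eta\le1/2$. For quadratic components, relative error $\varepsilon\le1/(100\kappa)$ takes
$$\Theta\big(\eta^{-1}\sqrt\kappa\,\ln(1+\min\{N,\Lambda\})\,\ln(1/\varepsilon)\big)$$
iterations. The first logarithm disappears for convex quadratic components. With no bound on $M$, we find the exact optimal linear rate on quadratics. It is attained by waiting at each point until every component has been refreshed. For non-quadratic components the same order holds when $\Lambda\ge\min\{N,\sqrt\kappa\}$, and with no bound on $M$ the factor $\ln N$ is necessary even in a dimension independent of $N$.

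**AMS Classification:** 90C25, 90C60

**Keywords:** Finite sums, aggregated gradient, lower complexity bounds, partial participation.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1.1}$$
where $F$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The components need not be convex, as happens in principal component analysis [1].

Öztoprak [11] generalized the SAG method [13] by refreshing each stored gradient independently with probability $\eta$. The rates stated in [11] are $1-\theta\eta^2\kappa^{-1}$ for quadratic $F$ and $1-\theta\eta^2\kappa^{-2}$ in general, where $\theta$ is a steplength parameter. Unusually, the curvature assumptions concern $F$ alone, and $N$ does not appear in the rates. We ask for the best rate that *any* method can have under this refresh rule.

A method can always stay at one point until all $N$ gradients have been refreshed there. This takes the coupon-collector time, about $\eta^{-1}\ln N$ iterations for small $\eta$. Aggregation is meant to avoid that wait, but earlier work does not decide when it can be avoided.

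- *Chosen indices.* Lower bounds for convex components are given in [16]. For nonconvex components, the upper bound of [1] is nearly matched in [17] for linear-span methods under average smoothness. Recent bounds under individual smoothness appear in [12]. A method that chooses $\lceil\eta N\rceil$ indices per iteration obtains a full gradient in $\lceil1/\eta\rceil$ iterations, so no coupon-collector factor arises in these models.
- *Random indices.* The lower bound of [9] for unavailable components comes from gradient noise, and that of [7] concerns convex components. In [2], the difficulty is that the indices are not revealed. Here gradients are exact and indices are revealed.
- *Unreliable communication.* A nearly logarithmic overhead is necessary for simulating general multiparty protocols over noisy channels [4]. That result is similar in spirit to ours, but does not concern gradient oracles.

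In this paper, we show that the necessary wait is governed by $\Lambda=M^2/(NL^2)$, where $M$ is the smoothness constant of the components. For quadratics of unrestricted dimension, with $\Lambda\ge1$, $\kappa\ge4$ and $\eta\le1/2$, an accelerated step costs $\Theta(\eta^{-1}\ln(1+\min\{N,\Lambda\}))$ iterations (Corollary 3.3). When $M$ is unrestricted, as in [11], waiting for every component is optimal on quadratics, including the asymptotic constant (Corollary 3.4). Section 3.2 treats non-quadratic components. To our knowledge, these are the first lower bounds that exhibit this logarithmic factor for (1.1).

The recursion in [11] is one for expectations, and for quadratic $F$ it controls the mean of the iterates. Our results show that, for the error itself, no method has an $N$-independent rate uniformly over the problems allowed there.

The usual chain argument grants a method a coordinate as soon as one component reveals it. This takes only about $1/\eta$ iterations. In our construction, each component reveals the next direction mixed with a large decoy, and the decoys cancel only when almost all components are combined (Section 2). The main step is to show that partial information cannot be carried far along the chain.

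**Notation.** Norms are Euclidean or spectral unless stated otherwise, and $\Pi_W$ is the orthogonal projector onto $W$. The minimizer of $F$ is $x_*$. We write
$$h=-\ln(1-\eta),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\frac{M^2}{NL^2}.$$
Note that $\eta\le h\le2\eta$ for $\eta\le1/2$.

## 2. Methods with Random Refreshes and a Hard Problem

A *method* knows the parameters, starts at $x_0=0$, and receives all component values and gradients at $x_0$ for free. At iteration $t=1,\dots,k$ it chooses $x_t$ as a measurable function of its observations and a random seed. It then observes a set $S_t\subseteq\{1,\dots,N\}$ and the *answers* $(f_i(x_t),\nabla f_i(x_t))$, $i\in S_t$. Finally it outputs a point $x_{k+1}$. Memory and computation are unrestricted, and there is no span assumption. The algorithm of [11] is such a method.

**Assumptions.**

**A.1.** The $f_i$ are twice continuously differentiable, and $\mu I\preceq\nabla^2F\preceq LI$ with $0<\mu<L$.

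**A.2.** Each $\nabla f_i$ is $M$-Lipschitz, and $\Lambda\ge1$.

**A.3.** The events $\{i\in S_t\}$ have probability $\eta\in(0,1)$ and are independent of each other and of the seed.

We write $M=\infty$ when (A.2) is dropped. Our upper bounds use only the following consequence of (A.2):
$$\frac1{N^2}\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\Lambda L^2\|x-y\|^2.\tag{2.1}$$

Let $K(\varepsilon)$ be the least $k$ for which some method achieves $\|x_{k+1}-x_*\|\le\varepsilon\|x_*\|$ with probability at least $1/2$ on every problem satisfying the assumptions, in every dimension. Let $K_Q(\varepsilon)$ be the same quantity for quadratic components.

Fix $m\in\{1,\dots,N\}$ and divide time into *sweeps*. Put $T_0=0$, and let $T_l$ be the first $t>T_{l-1}$ at which fewer than $m$ indices are missing from $S_{T_{l-1}+1}\cup\dots\cup S_t$. Let $R_k=\max\{l:T_l\le k\}$. Under (A.3), put $\tau_m=E[T_1]$. Thus $\tau_1$ is the coupon-collector time.

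**Lemma 2.1.** *Under (A.3), we have $E[R_k]\le k/\tau_m$, $R_k/k\to1/\tau_m$ almost surely, and*
$$\max\Big\{1,\ \frac1h\sum_{j=m}^N\frac1j\Big\}\le\tau_m\le1+\frac1h\sum_{j=m}^N\frac1j .$$

*Proof.* The first appearance time of an index is distributed as the ceiling of an exponential variable of rate $h$. So $T_1$ is the ceiling of the $(N-m+1)$-th smallest of $N$ independent such variables. That order statistic has mean $h^{-1}\sum_{j=m}^N1/j$, which gives the bounds on $\tau_m$.

The sweep lengths are independent and identically distributed, so the limit follows from the law of large numbers. Wald's identity gives $E[T_{R_k+1}]=\tau_m(E[R_k]+1)$. A sweep started afresh after iteration $k$ ends no earlier than the one in progress. Hence $E[T_{R_k+1}]\le k+\tau_m$. □

We now construct the hard problem. Let $e=(1,\dots,1)^T/\sqrt N\in\mathbb R^N$, and let $c_i$ be the projection of the $i$-th coordinate vector onto $e^\perp$. Then $\sum_ic_i=0$, $\|c_i\|^2=1-1/N$, and $\langle c_i,c_j\rangle=-1/N$ for $i\ne j$. Define
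$$v_i=e+\sqrt{N\Lambda}\,c_i .$$
The $v_i$ have average $e$. Since $\Lambda\ge1$, they satisfy $1\le\|v_i\|^2=1+(N-1)\Lambda\le M^2/L^2$.

For a depth $D$, consider the orthogonal sum
$$V=\bigoplus_{r=0}^D(\mathbb R^N)^{\otimes r},$$
and let $b$ be the unit tensor of order $0$. For $v\in\mathbb R^N$, let $C(v)\xi=\xi\otimes v$ on tensors of order less than $D$, and let $C(v)$ vanish on order $D$. These are truncated creation operators of the full Fock space [15]. They satisfy
$$\|C(v)\|\le\|v\|,\qquad C(v)^T(\xi\otimes u)=\langle v,u\rangle\xi,\qquad C(v)^Tb=0.$$
Set
$$A(v)=\frac{L+\mu}2I-\frac{L-\mu}4\big(C(v)+C(v)^T\big),\qquad A_i=A(v_i),\qquad H=A(e).$$
Then $H=\frac1N\sum_iA_i$, $\mu I\preceq H\preceq LI$, and $\|A_i\|\le L\|v_i\|\le M$.

On the orthonormal vectors $e^{\otimes r}$, the operator $H$ is the classical tridiagonal example [10]. Since $q+q^{-1}=2(L+\mu)/(L-\mu)$, the vector $\xi_*=H^{-1}b$ is a nonzero multiple of
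$$\sum_{r=0}^D\pi_r\,e^{\otimes r},\qquad \pi_r=q^r-q^{2D+2-r}.$$
As $D\to\infty$, the coefficient sequence tends to $(q^r)_{r\ge0}$ in $\ell_2$. Given $k$, we may therefore fix $D$ so large that
$$\sum_{r=r_0}^D\pi_r^2\ge\frac12q^{2r_0}\sum_{r=0}^D\pi_r^2\qquad\text{for all integers }0\le r_0\le2k+3.\tag{2.2}$$

Call a word $(i_1,\dots,i_r)$ *admissible at time $t$* if there are times $1\le t_1<\dots<t_r\le t$ with $i_j\in S_{t_j}$ for all $j$. Let $W_t$ be the span of $b$ and the tensors $v_{i_1}\otimes\dots\otimes v_{i_r}$ of these words, with $r\le D$. The spaces $W_t$ increase with $t$. Since $C(v_i)$ appends a letter and its transpose deletes one,
$$A_iW_{t-1}\subseteq W_t\qquad\text{for }i\in S_t.\tag{2.3}$$

The space $W_k$ can contain tensors of order $k$. The next lemma shows that it nevertheless gains only about one useful order per sweep.

**Lemma 2.2.** *Let $\delta\in(0,1/10]$ and $m=\lceil N/(1+\delta^2\Lambda)\rceil$. For every sequence $S_1,\dots,S_k$,*
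$$\operatorname{dist}(\xi_*,W_k)\ge\tfrac35\,q^{\,3+R_k/(1-5\delta)}\|\xi_*\|.$$

*Proof.* Write $R=R_k$. For $1\le l\le R$, let $J_l$ be the set of indices missing from every $S_t$ with $T_{l-1}<t<T_l$. Let $J_{R+1}$ be the set of indices missing from every $S_t$ with $T_R<t\le k$. Each of these sets has at least $m$ elements.

No word admissible at time $k$ has a subsequence whose letters lie in $J_1,\dots,J_{R+1}$, in this order. Indeed, by induction the $l$-th such letter would occur at a time at least $T_l$, for $l\le R$. The last would then occur in $(T_R,k]$, contrary to the definition of $J_{R+1}$.

Define
$$d_l=\frac{\sqrt{N/\Lambda}}{|J_l|}\sum_{j\in J_l}c_j,\qquad w_l=e+d_l .$$
The inner products of the $c_i$ give
$$\langle w_l,v_i\rangle=0\ \text{ for }i\notin J_l,\qquad\|d_l\|^2=\frac{N/|J_l|-1}{\Lambda}\le\delta^2.\tag{2.4}$$

Expand $e^{\otimes r}$ one position at a time, from left to right, by the following rule. Suppose that a term has so far received the factors $w_1,\dots,w_{l-1}$ but not $w_l$, where $l\le R+1$. Substitute $e=w_l-d_l$ in its next position, which splits it into two terms. Once a term has received $w_{R+1}$, leave its remaining factors equal to $e$.

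A term that receives $w_{R+1}$ contains $w_1,\dots,w_{R+1}$ in order. By (2.4) and the subsequence property, it is orthogonal to $W_k$. The other terms have $a\le R$ factors of type $w$ and $r-a$ factors of type $-d$, and there are $\binom ra$ of them for each $a$. Therefore
$$\begin{aligned}\|\Pi_{W_k}e^{\otimes r}\|&\le\sum_{a\le\min\{R,r\}}\binom ra(1+\delta)^a\delta^{r-a}\le2^R\Big(\frac{1+\delta}2+\delta\Big)^r\\&=2^{R-r}(1+3\delta)^r\le2^{R-(1-5\delta)r}.\end{aligned}$$
This is at most $1/2$ for $r\ge r_0:=\lceil(R+1)/(1-5\delta)\rceil$. Note that $r_0\le3+R/(1-5\delta)\le2k+3$.

The space $W_k$ is the orthogonal sum of its parts of each order. So (2.2) yields
$$\operatorname{dist}(\xi_*,W_k)^2\ge\tfrac34\cdot\tfrac12\,q^{2r_0}\|\xi_*\|^2,$$
and $\sqrt{3/8}\ge3/5$. □

To cover methods that leave $W_k$, we take many copies of $V$ and rotate them at random. A related reduction to Krylov methods, for a single matrix, is given in [5].

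Let $\nu=\dim V$ and $n=\nu\ell$. Identify $\mathbb R^n$ with the $\nu\times\ell$ matrices under the Frobenius inner product, and let $A_i$ act by left multiplication. Fix a unit vector $a\in\mathbb R^\ell$, let $U$ be a Haar-distributed orthogonal map of $\mathbb R^n$, and put
$$f_i(x)=\tfrac12\langle X,A_iX\rangle-\langle ba^T,X\rangle,\qquad X=U^Tx.\tag{2.5}$$
This problem satisfies (A.1) and (A.2), and $x_*=U(\xi_*a^T)$.

**Lemma 2.3.** *Fix $S_1,\dots,S_k$ and any method. On problem (2.5), with probability at least $1-4\nu(k+1)/\ell$,*
$$\|x_{k+1}-x_*\|\ge\tfrac56\operatorname{dist}(\xi_*,W_k).$$

*Proof.* Condition on the seed. We expose $U$ gradually, on a growing subspace $\mathcal E$. Given what has been exposed, $U$ is a uniformly distributed isometry from $\mathcal E^\perp$ onto $(U\mathcal E)^\perp$. By invariance of Haar measure, this property persists when we expose $U$ or $U^T$ on one more vector determined by the exposed data.

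Start with $\mathcal E=\operatorname{span}(ba^T)$, which determines the answers at $0$. Each query $x_t$ is a function of the data exposed before it. Write $x_t=x'+x''$ with $x'\in U\mathcal E$ and $x''\perp U\mathcal E$. Then $U^Tx''$ is uniform on the sphere of radius $\|x''\|$ in $\mathcal E^\perp$. We may generate it as a multiple of $\Pi_{\mathcal E^\perp}\Gamma_t$, where $\Gamma_t$ is a fresh standard Gaussian matrix. Hence
$$X_t:=U^Tx_t\in\mathcal E+\operatorname{span}(\Gamma_t).$$
Add $X_t$ to $\mathcal E$. Then expose $U$ on the vectors $A_iX_t$, $i\in S_t$, and add them too. This determines the answers at iteration $t$. Treat the output as one more query, without answers.

Let $Z\subseteq\mathbb R^\ell$ be the span of the rows of $\Gamma_1,\dots,\Gamma_{k+1}$. Left multiplication preserves the property of having all rows in $Z$. By (2.3) and induction, after iteration $t$ every element of $\mathcal E$ has the form $wa^T+Y$, with $w\in W_t$ and the rows of $Y$ in $Z$. So $X_{k+1}$ has this form with $w\in W_k$. Multiplying on the right by $\Pi_{Z^\perp}$ gives
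$$\|x_{k+1}-x_*\|\ge\|w-\xi_*\|\,\|\Pi_{Z^\perp}a\|.$$

The law of $Z$ is rotation invariant and $\dim Z\le\nu(k+1)$. Thus $E\|\Pi_Za\|^2\le\nu(k+1)/\ell$. By Markov's inequality, $\|\Pi_Za\|^2\le1/4$ with the stated probability, and then $\|\Pi_{Z^\perp}a\|\ge5/6$. □

## 3. Complexity Results

We first state the lower bound and analyze a method that complements it. We then draw the consequences for the quadratic and general cases.

**Theorem 3.1.** *Let $N\ge1$, $\Lambda\ge1$, $\delta\in(0,1/10]$ and $m=\lceil N/(1+\delta^2\Lambda)\rceil$. For each $k$ there are a dimension $n$ and a distribution on problems with quadratic components, satisfying (A.1) and (A.2), with the following property. For every method and every sequence $S_1,\dots,S_k$, with probability at least $7/8$,*
$$\|x_{k+1}-x_*\|\ge\tfrac12\,q^{\,3+R_k/(1-5\delta)}\|x_*\|>0.$$
*This holds even if the method knows the sequence in advance.*

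*Proof.* Take $\ell=32\nu(k+1)$ in (2.5), and combine Lemmas 2.2 and 2.3. □

For the upper bound we run Nesterov's iteration [10] in *stages*, each made of several iterations. Put $\beta=1/(2\sqrt\kappa)$, $u_0=z_0=0$, and
$$y_j=\frac{u_j+\beta z_j}{1+\beta},\qquad u_{j+1}=y_j-\frac1Lg_j,\qquad z_{j+1}=(1-\beta)z_j+\beta y_j-\frac\beta\mu g_j.\tag{3.1}$$
At the start of stage $j$, each component has a reference point $y_j^i$ where its gradient is known. Let $\chi_j^i$ indicate that component $i$ is *updated* in stage $j$, and let $p=P(\chi_j^i=0)$. We use the SAGA-type estimate [6]
$$g_j=\frac1N\sum_{i=1}^N\Big[\nabla f_i(y_j^i)+\frac{\chi_j^i}{1-p}\big(\nabla f_i(y_j)-\nabla f_i(y_j^i)\big)\Big].$$
We consider three rules for a stage.

- **Rule W.** Query $y_j$ until every component has answered. All components are updated, so $p=0$ and $g_j=\nabla F(y_j)$.
- **Rule G.** Query $y_j$ for $\lceil h^{-1}\ln(150\Lambda\sqrt\kappa)\rceil$ iterations. A component is updated if it answers. Its reference point is the point of its last update, initially $0$. Here $p\le1/(150\Lambda\sqrt\kappa)$.
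- **Rule Q** (quadratic components). Query each of $u_j$ and $z_j$ for $\lceil h^{-1}\ln(100\Lambda)\rceil$ iterations. A component is updated if it answers in both blocks, so $p\le1/(50\Lambda)$. Each component has a pair $(u_j^i,z_j^i)$, initially $(0,0)$, and $y_j^i=(u_j^i+\beta z_j^i)/(1+\beta)$. At the end of the stage, the pair is replaced by $(u_j,z_j)$ if the component was updated. In either case, it is then advanced by (3.1) with $g_j$ replaced by $0$.

Rule Q forms only affine combinations of points at which the affine map $\nabla f_i$ is known, so all the gradients it needs are available. Its purpose is to let stale gradients follow the momentum.

**Theorem 3.2.** *Assume (A.1) and (A.3). For Rules G and Q, assume also (2.1) with $\Lambda\ge1$, and for Rule Q assume that the components are quadratic. Then after $s$ stages,*
$$E\|z_s-x_*\|^2\le(\kappa+1)\Big(1-\frac1{4\sqrt\kappa}\Big)^s\|x_*\|^2 .$$

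*Proof.* Define
$$\Phi_j=E\Big[F(u_j)-F(x_*)+\frac\mu2\|z_j-x_*\|^2\Big],\quad G_j^2=E\|g_j\|^2,\quad\sigma_j^2=E\|g_j-\nabla F(y_j)\|^2.$$
We begin with a standard estimate for acceleration under unbiased noise (compare [14]). Given the earlier stages, $g_j$ has mean $\nabla F(y_j)$. Smoothness therefore gives
$$E[F(u_{j+1})]\le E[F(y_j)]-\frac{G_j^2}{2L}+\frac{\sigma_j^2}L .$$
Using $\beta(z_j-y_j)=y_j-u_j$ and convexity of the squared norm, we also get
$$\begin{aligned}\frac\mu2E\|z_{j+1}-x_*\|^2\le{}&\frac\mu2E\big[(1-\beta)\|z_j-x_*\|^2+\beta\|y_j-x_*\|^2\big]+\frac{G_j^2}{8L}\\&+E\big\langle\nabla F(y_j),\,(1-\beta)(u_j-y_j)+\beta(x_*-y_j)\big\rangle .\end{aligned}$$
Bound the last line by convexity at $u_j$ and strong convexity at $x_*$. Adding the two inequalities yields
$$\Phi_{j+1}\le(1-\beta)\Phi_j-\frac{3G_j^2}{8L}+\frac{\sigma_j^2}L.\tag{3.2}$$

Under Rule W we have $\sigma_j=0$. Under the other rules, independence across components gives
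$$\sigma_j^2=\frac p{1-p}\,\frac1{N^2}\sum_iE\|\nabla f_i(y_j)-\nabla f_i(y_j^i)\|^2.\tag{3.3}$$
For $1\le l\le j$, let $I_{j,l}^i$ indicate that $i$ is not updated in stages $j-l+1,\dots,j-1$. This indicator has mean $p^{l-1}$ and is independent of stages $0,\dots,j-l$.

Under Rule Q, let $B$ be the $2\times2$ matrix of the map $(u_j,z_j)\mapsto(u_{j+1},z_{j+1})$ when $g_j=0$. The difference $\Delta_j=(u_j-u_j^i,\ z_j-z_j^i)$ satisfies $\Delta_0=0$ and
$$\Delta_{j+1}=(1-\chi_j^i)B\Delta_j-(g_j/L,\ \beta g_j/\mu).$$
Hence
$$y_j-y_j^i=-\sum_{l=1}^j\gamma_lI_{j,l}^i\,g_{j-l},$$
where $\gamma_l$ is the first entry of $B^l(1/L,\beta/\mu)^T$. The matrix $B$ is row stochastic, so both entries stay in $[0,\max\{1/L,\beta/\mu\}]$. One application of $B$ thus raises the first entry by at most $\beta\max\{1/L,\beta/\mu\}\le1/L$. Therefore $0\le\gamma_l\le(l+1)/L$.

Under Rule G, telescoping gives
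$$\nabla f_i(y_j)-\nabla f_i(y_j^i)=\sum_{l=1}^jI_{j,l}^i\big(\nabla f_i(y_{j-l+1})-\nabla f_i(y_{j-l})\big).$$

Insert these expansions into (3.3), using that $\nabla f_i$ is affine under Rule Q. Minkowski's inequality, independence and (2.1) give, in both cases,
$$\sigma_j\le\sqrt{\frac\Lambda{1-p}}\sum_{l=1}^j(l+1)p^{l/2}\,Y_{j-l}.\tag{3.4}$$
Here $Y_j=G_j$ for Rule Q, and $Y_j^2=L^2E\|y_{j+1}-y_j\|^2$ for Rule G. In the latter case,
$$y_{j+1}-y_j=\frac{\beta(z_{j+1}-u_{j+1})}{1+\beta}-\frac{g_j}L,\qquad E\|z_{j+1}-u_{j+1}\|^2\le\frac{4\Phi_{j+1}}\mu,$$
so $Y_j^2\le2L\Phi_{j+1}+2G_j^2$.

Let $\omega_j=(1-\beta/2)^{-j}$, so that $1\le\omega_{j+1}/\omega_j\le2$. Young's convolution inequality applied to (3.4) gives
$$\sum_{j<s}\omega_{j+1}\sigma_j^2\le c\sum_{j<s-1}\omega_{j+1}Y_j^2,\qquad c=\frac\Lambda{1-p}\Big(\sum_{l\ge1}(l+1)(2p)^{l/2}\Big)^2\le17\Lambda p,$$
where the last step uses $p\le1/50$. Summing (3.2) with these weights gives
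$$\omega_s\Phi_s\le\Phi_0-\sum_{j<s}\omega_{j+1}\Big(\frac\beta2\Phi_j+\frac{3G_j^2}{8L}-\frac{\sigma_j^2}L\Big).$$

The last sum is nonnegative under each rule. This is clear for Rule W. For Rule Q it follows from $c\le17/50<3/8$. For Rule G, the weighted noise terms total at most $2c\sum_{j<s}\omega_{j+1}(\Phi_j+G_j^2/L)$, and $2c\le\beta/2<3/8$. Thus $\Phi_s\le(1-\beta/2)^s\Phi_0$. Since $\Phi_0\le\frac{L+\mu}2\|x_*\|^2$, the result follows. □

### 3.1. Quadratic Case

For quadratic components, the two theorems match for every $N$, $\eta$ and $\Lambda\ge1$.

**Corollary 3.3.** *Let $\kappa\ge4$, $\Lambda\ge1$ and $0<\varepsilon\le1/(100\kappa)$. Then, with absolute constants,*
$$K_Q(\varepsilon)=\Theta\left(\Big(1+\frac{\ln(1+\min\{N,\Lambda\})}h\Big)\sqrt\kappa\,\ln\frac1\varepsilon\right).\tag{3.5}$$
*For convex quadratic components, $O((1+h^{-1})\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice without (A.2).*

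*Proof.* Apply Theorem 3.1 with $\delta=1/10$. By Lemma 2.1 and Markov's inequality, $R_k\le4k/\tau_m$ with probability at least $3/4$. So the relative error is at least $\frac12q^{3+8k/\tau_m}$ with probability at least $5/8$. Success with probability $1/2$ therefore requires $\varepsilon\ge\frac12q^{3+8k/\tau_m}$.

We have $q\ge1/3$, $\ln(1/q)\le4/\sqrt\kappa$ and $\varepsilon\le1/400$. These give
$$\frac{\ln(q^3/(2\varepsilon))}{\ln(1/q)}\ge\frac{\sqrt\kappa}4\ln\frac1{54\varepsilon}\ge\frac{\sqrt\kappa}{12}\ln\frac1\varepsilon.\tag{3.6}$$
Hence $k\ge\tau_m\sqrt\kappa\ln(1/\varepsilon)/96$. Put $\lambda=\Lambda/100$. Since $m\le1+N/(1+\lambda)$,
$$\sum_{j=m}^N\frac1j\ge\ln\frac{N+1}m\ge\ln\Big(1+\frac{N\lambda}{N+1+\lambda}\Big)\ge\ln\Big(1+\frac{\min\{N,\Lambda\}}{300}\Big).$$
Lemma 2.1 and concavity of the logarithm now give the lower bound.

For the upper bound, take $s=\lceil4\sqrt\kappa\ln(2(\kappa+1)/\varepsilon^2)\rceil=O(\sqrt\kappa\ln(1/\varepsilon))$ in Theorem 3.2. If $\Lambda\le N$, use Rule Q and apply Markov's inequality to the squared error. If $\Lambda>N$, use Rule W. Its error is deterministic, and it finishes within $2s\tau_1$ iterations with probability at least $1/2$.

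Finally, suppose that the component Hessians $H_i$ are positive semidefinite. Then $H_i\preceq N\nabla^2F\preceq NLI$, so
$$\frac1{N^2}\sum_iH_i^2\preceq\frac LN\sum_iH_i\preceq L^2I.$$
Thus (2.1) holds with $\Lambda=1$, and Rule Q applies. □

Convex components always satisfy (A.2) with $M=NL$. At this value of $M$ we have $\Lambda=N$. So for $\eta\le1/2$, dropping convexity while keeping the same smoothness bound costs a factor of order at least $\ln N$.

When $M/(NL)$ is large, the constant can be identified as well.

**Corollary 3.4.** *Let $\kappa>1$ and $10NL\le M\le\infty$. Then*
$$\Big(1-\frac{5NL}M\Big)\frac{\tau_1}{\ln(1/q)}\le\liminf_{\varepsilon\to0}\frac{K_Q(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{K_Q(\varepsilon)}{\ln(1/\varepsilon)}\le\frac{\tau_1}{\ln(1/q)} .$$
*In particular, for $M=\infty$ the optimal linear rate on quadratics is exactly $q^{1/\tau_1}$.*

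*Proof.* For finite $M$, take $\delta=NL/M$ in Theorem 3.1. Then $\delta^2\Lambda=N$ and $m=1$. Since $R_k\le k$, the theorem shows that $k=K_Q(\varepsilon)$ tends to infinity as $\varepsilon\to0$.

Fix $\zeta>0$. For large $k$, Lemma 2.1 gives $R_k\le(1+\zeta)k/\tau_1$ with probability at least $3/4$. As in the preceding proof, this forces
$$\varepsilon\ge\tfrac12\,q^{\,3+(1+\zeta)k/((1-5\delta)\tau_1)}.$$
Take logarithms, and let $\varepsilon\to0$ and then $\zeta\to0$. The case $M=\infty$ follows because its class contains those for all finite $M$.

Chebyshev iteration reaches relative error $2q^s$ with $s$ full gradients [8]. By the law of large numbers, waiting for these gradients takes $(1+o(1))s\tau_1$ iterations in probability. This gives the upper bound. □

For fixed $\eta$ and large $N$ and $\kappa$, this rate is $1-(2+o(1))h/(\sqrt\kappa\ln N)$.

### 3.2. General Case

The lower bound carries over directly, and Rule G replaces Rule Q.

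**Corollary 3.5.** *Let $\kappa\ge4$, $\Lambda\ge1$ and $0<\varepsilon\le1/(100\kappa)$. Then*
$$K_Q(\varepsilon)\le K(\varepsilon)=O\left(\Big(1+\frac{\ln(1+\min\{N,\Lambda\sqrt\kappa\})}h\Big)\sqrt\kappa\,\ln\frac1\varepsilon\right).$$
*If $\Lambda\ge\min\{N,\sqrt\kappa\}$, then $K(\varepsilon)$ has the order given in (3.5).*

*Proof.* Argue as in Corollary 3.3, using Rule G if $\Lambda\sqrt\kappa\le N$ and Rule W otherwise. Under the last condition, $\min\{N,\Lambda\sqrt\kappa\}\le\min\{N,\Lambda\}^2$. □

The dimension of (2.5) is much larger than $N$, whereas [11] is motivated by $N\gg n$. If only $F$ is required to be quadratic and $M$ is unrestricted, the factor $\ln N$ persists in that regime. The proof uses zero-sum masks, as in secure aggregation [3].

**Theorem 3.6.** *Let $\kappa\ge4$ and $0<\varepsilon\le1/(100\kappa)$. There is a dimension $n$, depending only on $\kappa$ and $\varepsilon$, such that the following holds for all $N\ge2$ under (A.3). Suppose that a method reaches relative error $\varepsilon$ in $k$ iterations, with probability at least $1/2$, on every problem in $\mathbb R^n$ satisfying (A.1) with $F$ quadratic. Then*
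$$k\ge\tfrac1{64}\,\tau_1\sqrt\kappa\,\ln(1/\varepsilon).$$

*Proof.* Let $r\ge0$ be the largest integer with $\frac12q^{3+2r}>\varepsilon$. Apply Theorem 3.1 with one component that always answers, $\delta=1/10$, and horizon $r$. It gives a dimension $n$ and a random quadratic $F$, with $F(0)=0$ and $\|\nabla F(0)\|=1$. Any method making at most $r$ evaluations of $(F,\nabla F)$ away from $0$ succeeds on it with probability at most $1/8$.

*An ideal experiment.* A *mask* consists of $N$ affine functions $\alpha_1,\dots,\alpha_N$, obtained by drawing independent standard Gaussian coefficients and subtracting the average function. Let $\psi(x)=1+\|x\|^2$ and $\sigma>0$. Give each distinct query point, including $0$, an independent mask. At that point, let component $i$ answer with the value and gradient of $F+\sigma\psi\alpha_i$. Given the revealed members of a mask, the others are exchangeable. We may therefore assign its members to components in order of first appearance at the point.

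Let $\alpha_{x,F}$ be the tangent affine function of $F/\psi$ at $x$. Its coefficients are bounded uniformly in $x$ and $F$, because $F/\psi$ is bounded and has gradient $O(1/(1+\|x\|))$. The answer at $x$ is the value and gradient of $\sigma\psi\,(\alpha_i+\alpha_{x,F}/\sigma)$. The first $N-1$ members of a mask have a nondegenerate Gaussian law. Omitting the shift $\alpha_{x,F}/\sigma$ from them changes that law by $O(1/\sigma)$ in total variation.

*Simulation.* A simulator can thus produce the first $N-1$ distinct component answers at a point without knowing $F$. When the last component answers, we call the point *completed*. The simulator then evaluates $(F,\nabla F)$ once and computes the last answer from the known average. The answers at $0$ can be generated exactly from the free initial data. The simulation differs from the ideal experiment by $o(1)$ in total variation as $\sigma\to\infty$.

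Let $Q$ be the number of completed points other than $0$. To each such point visited so far, completed or not, assign $\tau_1$ minus the expected number of further visits needed to complete it. This quantity is nonnegative, is $0$ before the first visit, and equals $\tau_1$ on completion. Each iteration raises the sum of these quantities by at most $1$ in conditional expectation. Hence $E[Q]\le k/\tau_1$. Stopping the simulator if it needs more than $r$ evaluations, we see that the success probability in the ideal experiment is at most
$$\frac18+\frac k{\tau_1(r+1)}+o(1).\tag{3.7}$$

*Realization.* Fix $\sigma$ and $\zeta>0$. There are finitely many disjoint closed cubes such that, with probability at least $1-\zeta$, the points $x_0,\dots,x_k$ of the ideal experiment lie in their interiors, with distinct points in distinct cubes. To obtain them, take a fine grid whose hyperplanes are hit with probability zero, keep the cells in a large ball, and shrink them slightly.

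For each cube $C$, choose an independent mask $(\alpha_i^C)$ and a smooth function $\varphi_C$ equal to $1$ on $C$. Take the supports of the $\varphi_C$ compact and disjoint. Set
$$f_i=F+\sigma\psi\sum_C\varphi_C\,\alpha_i^C .$$
These components are smooth and have average $F$. The run on this problem can be coupled with the ideal experiment until a query misses the interiors of the cubes or shares a cube with a different earlier point. So the two success probabilities differ by at most $\zeta$.

Letting $\zeta\to0$ and $\sigma\to\infty$ in (3.7) gives $k\ge\frac38\tau_1(r+1)$. By the choice of $r$ and (3.6), $r+1\ge\frac1{24}\sqrt\kappa\ln(1/\varepsilon)$. □

Two cases are not settled here. We have not treated $\Lambda<1$. For non-quadratic components with $1\le\Lambda<\min\{N,\sqrt\kappa\}$, the bounds of Corollary 3.5 may differ by a factor of order $\ln\kappa$.
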